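# On the Existence of Strongly η-Monotone Mappings and a Metric Characterization of Uniform Smoothness

Claude

*Autonomous unpublished manuscript*

We determine the metric spaces that carry a Lipschitz, strongly $\eta$-monotone mapping, where the kernel $\eta$ is additive, Lipschitz, and may take values in any real Banach space. They are the spaces that satisfy an elementary inequality about successive transpositions of finitely many points. For $1<p\le2$, a $p$th-power form of this inequality holds in a real Banach space if and only if the space has an equivalent norm with modulus of smoothness of power type $p$. Its best constant equals the dyadic martingale type $p$ constant. In contrast, if $\eta$ takes values in a reflexive space and the domain $K$ is convex, then the closed span of $K-K$ must be isomorphic to a Hilbert space. We give applications to Hölder maps into CAT(0) and Wasserstein spaces, and to nets of polynomial mesh.

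## 1. Introduction

Consider a metric space $(M,d)$, a real Banach space $Y$, and a kernel $\eta:M\times M\to Y$ that is *additive*:

$$\eta(x,y)=\eta(x,z)+\eta(z,y),\quad \forall x,y,z\in M. \tag{1.1}$$

Given $T:M\to Y^*$, we call $(T,\eta)$ a *monotone pair* on $M$ if there are constants $\beta,\lambda,\xi>0$ such that, for all $x,y\in M$,

$$\|Tx-Ty\|\le\beta d(x,y),\qquad \|\eta(x,y)\|\le\lambda d(x,y),\qquad \langle Tx-Ty,\eta(x,y)\rangle\ge\xi d(x,y)^2. \tag{1.2}$$

The ratio $\beta\lambda/\xi$ is its *condition number*. Our problem is to decide which spaces $M$ carry a monotone pair. Three instances explain its origin.

(1) If $M$ is a convex subset of $Y$ and $\eta(x,y)=x-y$, then (1.2) is the classical hypothesis for iterative methods for variational inequalities.

(2) Huang, Lan, and Teo [1, Theorem 3.4] state a convergence theorem for variational-like inequalities on a convex subset $K$ of a reflexive space $X$. Their aim is to take the Hilbert space theory of Ansari and Yao [2] into Banach spaces. Their hypotheses on the operator $N$ and the kernel $\eta$ make $(N(x_0,\cdot),\eta)$ a monotone pair on $K$, with $Y=X$, for each $x_0\in K$. Our problem asks how far beyond Hilbert space such hypotheses can reach.

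(3) Berg and Nikolaev [3] proved that a geodesic space is CAT(0) exactly when

$$|d(x,v)^2+d(u,y)^2-d(x,y)^2-d(u,v)^2|\le 2d(x,u)d(y,v),\quad\forall x,u,y,v. \tag{1.3}$$

As we shall see, (1.3) amounts to the existence of a monotone pair of condition number one. Related four-point inequalities for other functions of two points were studied by Schötz [4].

*Remark 1.1.* The choice of $Y$ is part of the problem, and it affects the answer. The space $L_4[0,1]$ carries a monotone pair of condition number $3$, but none with $Y$ reflexive.

The problem leads to the Ribe program, which seeks to express local properties of Banach spaces through distances alone (see [5]). Such descriptions are known for superreflexivity [6], Rademacher type [7], cotype [8], and renormability with modulus of convexity of a given power type [9, 10].

For smoothness of power type $p$, the closest results concern Ball's Markov type [11]. Naor, Peres, Schramm, and Sheffield [12] showed that smoothness of power type $p$ implies Markov type $p$. A recent preprint [13] shows that nontrivial Markov type implies superreflexivity, a conclusion that does not prescribe the exponent. We know of no earlier metric inequality that characterizes renormability with smoothness of a given power type.

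Here is the inequality of this paper. Take $x_1,\dots,x_N\in M$, with repetitions allowed. Starting from $\sigma_0=\mathrm{id}$, form permutations $\sigma_r=\sigma_{r-1}\circ(i_r\ j_r)$, $1\le r\le R$, by arbitrary transpositions. Thus at step $r$ the indices $i_r$ and $j_r$ exchange partners. Put

$$a_r=d(x_{i_r},x_{j_r}),\qquad b_r=d(x_{\sigma_r(i_r)},x_{\sigma_r(j_r)}).$$

We consider the two *exchange inequalities*

$$\sum_{i=1}^N d(x_i,x_{\sigma_R(i)})^2\le C\sum_{r=1}^R2a_rb_r, \tag{1.4}$$

$$\sum_{i=1}^N d(x_i,x_{\sigma_R(i)})^p\le C\sum_{r=1}^R(a_r^p+b_r^p). \tag{1.5}$$

Theorem 3.1 shows that the best constant in (1.4) is the least condition number of a monotone pair on $M$. Our main result, Theorem 3.2, shows that for a real Banach space and $1<p\le2$, the best constant in (1.5) is exactly the dyadic martingale type $p$ constant. For $p=2$ it is also the best constant in (1.4). Theorem 3.5 treats convex domains with reflexive $Y$, the setting of [1]. The remaining results apply the inequalities to nonlinear spaces and to finite nets.

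The new steps are the exchange inequalities, their duality with four-point kernels, and their identification with martingale type. The proofs also use Pisier's renorming construction [14] and the averaging of kernels by an invariant mean, as in Aharoni, Maurey, and Mityagin [15]. Other borrowed tools are credited where they occur.

## 2. Preliminaries

All Banach spaces are real, and all metric spaces have at least two points. We write $E$ for a nonzero Banach space and $B$ for its closed unit ball. Unless stated otherwise, $1<p\le2$. For a function $G$ on $E$ and a function $k$ on $M\times M$, set

$$\Delta_h^2G(s)=G(s+h)+G(s-h)-2G(s),$$

$$\square k(x,u;y,v)=k(x,v)+k(u,y)-k(x,y)-k(u,v).$$

In every estimate of $\square k$ we abbreviate $a=d(x,u)$ and $b=d(y,v)$. Interchanging $y$ and $v$ reverses the sign of $\square k$. An upper bound in terms of $a,b$, valid for all quadruples, therefore bounds $|\square k|$.

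*Definition 2.1.* Let $\kappa(M)$ and $e_p(M)$ be the least constants $C\in[0,\infty]$ for which (1.4) and (1.5), respectively, hold for all choices of points and transpositions. We say that $M$ has *exchange type $p$* if $e_p(M)<\infty$.

*Remark 2.2.* A single exchange gives $e_p(M)\ge1$, and clearly $e_2(M)\le\kappa(M)$. If $M$ embeds into $M'$ with bi-Lipschitz distortion $D$, then $e_p(M)\le D^pe_p(M')$ and $\kappa(M)\le D^2\kappa(M')$.

Index the points by $\{0,1\}^n$, and exchange along all edges of the first direction, then all edges of the second, and so on. Then (1.5) becomes

$$\sum_{\text{diagonals}}d^p\le e_p(M)\sum_{\text{edges}}d^p.$$

Thus exchange type implies Enflo type. In particular, the Hamming cube satisfies $\kappa(\{0,1\}^n)\ge n$.

*Definition 2.3.* A *dyadic martingale* in $E$ is a finite sequence $W_j=\sum_{i\le j}\varepsilon_iv_i$, $0\le j\le n$, where the $\varepsilon_i$ are independent uniform signs and $v_i\in E$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$. The *dyadic martingale type $p$ constant* $\tau_p(E)$ is the least $C\in[0,\infty]$ such that every dyadic martingale satisfies

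$$\mathbb E\|W_n\|^p\le C\sum_j\mathbb E\|v_j\|^p.$$

We call $E$ *$p$-smoothable* if, for some equivalent norm $|\cdot|$ and some constant $S$,

$$|s+h|^p+|s-h|^p\le2|s|^p+S|h|^p,\quad\forall s,h\in E.$$

This is equivalent to having an equivalent norm with modulus of smoothness $O(t^p)$, and it implies reflexivity (see [14]).

We shall use the following observation several times. If $\Delta_h^2G(s)\le2C\|h\|^p$ at all pairs $(s,h)=(W_{j-1},v_j)$, then averaging over one sign at a time gives

$$\mathbb EG(W_n)\le G(0)+C\sum_j\mathbb E\|v_j\|^p. \tag{2.1}$$

**Lemma 2.4** (see [14]). *If $\tau=\tau_p(E)<\infty$, there is an even, convex, positively $p$-homogeneous function $U$ on $E$ such that*

$$\|s\|^p\le U(s)\le\tau\|s\|^p,\qquad \Delta_h^2U(s)\le2\tau\|h\|^p,\quad\forall s,h\in E. \tag{2.2}$$

*Moreover, $E$ is $p$-smoothable if and only if $\tau_p(E)<\infty$.*

*Proof.* We include the argument because the exact constant matters. Let

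$$U(s)=\sup\Big\{\mathbb E\|s+W_n\|^p-\tau\sum_j\mathbb E\|v_j\|^p\Big\},$$

where the supremum runs over all dyadic martingales, including the zero martingale. Then $U$ is even, convex, and positively $p$-homogeneous. Also $U(0)=0$ and $U(s)\ge\|s\|^p$.

Start a martingale with the step $\varepsilon_1h$, and continue it by arbitrary martingales on the two branches. This gives

$$\tfrac12\big(U(s+h)+U(s-h)\big)-\tau\|h\|^p\le U(s).$$

Taking $s=0$ shows that $U(h)\le\tau\|h\|^p$, and (2.2) follows. Hence $U^{1/p}$ is a norm of the kind required in Definition 2.3. Conversely, given such a norm, apply (2.1) to $G=|\cdot|^p$. □

The next lemma is a quantitative relative of the passage from smooth bump functions to smooth norms [16]. Its proof uses Burkholder's distribution function method [17].

**Lemma 2.5.** *Let $A\ge1$, and let $V:2B\to[0,\infty)$ satisfy*

(i) *$V(0)\le1/250$, and $V(s)\ge1/2$ whenever $\|s\|>1$;*

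(ii) *$\Delta_h^2V(s)\le2A\|h\|^p$ for all $s,h\in B$.*

*Then $\tau_p(E)\le2200A$.*

*Proof.* For a dyadic martingale put $W^*=\max_j\|W_j\|$ and $S_j=(\sum_{i\le j}\|v_i\|^p)^{1/p}$. Let $\gamma=(200A)^{-1/p}\le1$.

Suppose first that $S_n\le\gamma$ everywhere. Stop the martingale when it first leaves $B$. By (2.1) and (i),

$$\mathbb P(W^*>1)\le2\Big(\frac1{250}+\frac1{200}\Big)=0.018. \tag{2.3}$$

For a general martingale and $t>0$, let $\mu$ be the first index with $\|W_\mu\|>t$. Keep only the steps $j>\mu$ for which $S_j\le\gamma t$, and divide them by $t$. The number $S_j$ depends only on the signs preceding step $j$. Conditionally on $\mu$ and the first $\mu$ signs, we therefore obtain a dyadic martingale to which (2.3) applies.

On the event $\{W^*>3t,\ S_n\le\gamma t\}$ we have $\|W_\mu\|\le2t$, so the new martingale leaves $B$. Consequently,

$$\mathbb P(W^*>3t)\le0.018\,\mathbb P(W^*>t)+\mathbb P(S_n>\gamma t).$$

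Integration against $pt^{p-1}dt$ yields $(3^{-p}-0.018)\,\mathbb E(W^*)^p\le200A\,\mathbb ES_n^p$. Finally, $3^{-p}-0.018>1/11$. □

**Lemma 2.6.** *Let $k:E\times E\to[0,\infty)$ vanish on the diagonal and satisfy $|\square k|\le C(a^p+b^p)$. Then there is $G:E\to[0,\infty)$ with*

$$G(0)=0,\qquad G(s)\ge\inf_{z\in E}k(z,z+s),\qquad \Delta_h^2G(s)\le2C\|h\|^p.$$

*If also $\inf\{k(x,y):\|x-y\|\ge1\}>0$, then $E$ is $p$-smoothable.*

*Proof.* Since $k(x,y)+k(y,x)=\square k(x,y;x,y)\le2C\|x-y\|^p$, the function $z\mapsto k(z,z+s)$ is bounded. Let $G(s)$ be its value under a fixed translation-invariant mean on the abelian group $E$. Apply that mean to

$$k(z,z+s+h)+k(z+h,z+s)-k(z,z+s)-k(z+h,z+s+h)\le2C\|h\|^p. \tag{2.4}$$

By invariance, the left side becomes $\Delta_h^2G(s)$. The last assertion follows from Lemma 2.5, applied to a multiple of $G$, and Lemma 2.4. □

**Lemma 2.7.** *If $k:E\times E\to\mathbb R$ satisfies $|\square k|\le C(a^2+b^2)$, then $|\square k|\le2Cab$.*

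*Proof.* Divide $[x,u]$ into $m$ equal segments and $[y,v]$ into $m'$ equal segments. Then $\square k(x,u;y,v)$ is the sum of the $mm'$ corresponding expressions, so

$$|\square k|\le C\Big(\frac{m'}{m}a^2+\frac m{m'}b^2\Big).$$

Take the infimum over $m,m'$. □

We now prove the duality on which the paper rests.

**Lemma 2.8.** *Let $\omega(a,b)=a^p+b^p$, or let $p=2$ and $\omega(a,b)=2ab$. For a metric space $M$ and $C<\infty$, the following are equivalent.*

(i) *For all choices of points and transpositions, $\sum_i d(x_i,x_{\sigma_R(i)})^p\le C\sum_r\omega(a_r,b_r)$.*

(ii) *There is a symmetric function $k:M\times M\to\mathbb R$ with*

$$k(x,x)=0,\qquad k(x,y)\ge d(x,y)^p,\qquad |\square k|\le C\omega(a,b). \tag{2.5}$$

*Every function as in (ii) also satisfies $k\le Cd^p$.*

*Proof.* Assume (ii). The sum $\sum_i k(x_i,x_{\sigma_r(i)})$ is zero for $r=0$ and increases by at most $C\omega(a_r,b_r)$ at step $r$. This gives (i).

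Assume (i). Every solution of (2.5), symmetric or not, satisfies

$$k(x,y)+k(y,x)\le2Cd(x,y)^p,$$

and its symmetrization is again a solution. This proves the final assertion. It also confines each value of $k$ to a compact interval. By Tychonoff's theorem, it suffices to solve (2.5), without symmetry, when $M$ is finite.

Regard the off-diagonal values of $k$ as unknowns, and suppose that the system has no solution. By Farkas' lemma there are numbers $c_q\ge0$, indexed by the quadruples $q=(x,u;y,v)$, and numbers $\pi(x,y)\ge0$ for $x\ne y$, such that

$$\sum_qc_q\,\square k(q)=\sum_{x\ne y}\pi(x,y)k(x,y) \tag{2.6}$$

for every $k$ vanishing on the diagonal, and

$$\sum_{x\ne y}\pi(x,y)d(x,y)^p>C\sum_qc_q\omega_q. \tag{2.7}$$

Here $\omega_q=\omega(d(x,u),d(y,v))$. Identity (2.6) and the sign conditions define a rational polyhedral cone, and (2.7) is strict. We may therefore take all $c_q$ and $\pi(x,y)$ to be integers. Put $c=\sum_qc_q$.

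We turn these integers into a sequence of transpositions. Represent a permutation $\sigma$ by the multiset of pairs $(x_i,x_{\sigma(i)})$. An exchange of type $q$ replaces the pairs $(x,y),(u,v)$ by $(x,v),(u,y)$, at cost $\omega_q$. A *round* consists of $c_q$ exchanges of each type $q$, in any order.

A round can be carried out whenever at least $2c$ copies of every ordered pair are present, because each exchange removes only two pairs. By (2.6), a round increases the multiplicity of each off-diagonal pair $(x,y)$ by $\pi(x,y)\ge0$. It decreases the multiplicity of each diagonal pair by at most $2c$.

Fix a positive integer $t$, and start with $2c(|M|+t)$ copies of each point. For each two-element set $\{x,y\}$, perform the exchange

$$(x,x),(y,y)\longmapsto(x,y),(y,x)$$

$2c$ times. The total cost $C_0$ of this preparation does not depend on $t$. We can now carry out $t$ rounds, and (i) gives

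$$t\sum_{x\ne y}\pi(x,y)d(x,y)^p\le C\Big(C_0+t\sum_qc_q\omega_q\Big).$$

For large $t$ this contradicts (2.7). □

The last lemma connects four-point kernels with $\eta$-monotonicity. For $\theta_1,\theta_2\in(0,1]$, consider the bounds

$$\|Tx-Ty\|\le\beta d(x,y)^{\theta_1},\qquad\|\eta(x,y)\|\le\lambda d(x,y)^{\theta_2}. \tag{2.8}$$

**Lemma 2.9.** (i) *If $\eta$ is additive and (2.8) holds, then $k(x,y)=\langle Tx-Ty,\eta(x,y)\rangle$ is symmetric, vanishes on the diagonal, and satisfies*

$$|\square k|\le\beta\lambda\,(a^{\theta_1}b^{\theta_2}+a^{\theta_2}b^{\theta_1}).$$

(ii) *Conversely, let $k$ be symmetric, vanish on the diagonal, and satisfy $|\square k|\le2Ca^{\theta_1}b^{\theta_2}$. Then $k$ has such a representation for some $Y$, with $\beta=C$ and $\|\eta(x,y)\|=d(x,y)^{\theta_2}$.*

*Proof.* Fix $x_0\in M$.

(i) Additivity gives $\eta(x,y)=g(x)-g(y)$, where $g=\eta(\cdot,x_0)$. Expanding, we obtain

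$$\square k(x,u;y,v)=\langle Tx-Tu,\eta(y,v)\rangle+\langle Ty-Tv,\eta(x,u)\rangle.$$

(ii) Let $Z$ be the Banach space of $\theta_2$-Hölder functions on $M$ modulo constants, and let $Y=Z^*$. Define

$$\eta(y,v)(\phi)=\phi(y)-\phi(v),\qquad Tx=\tfrac12\big(k(x_0,\cdot)-k(x,\cdot)\big).$$

The kernel $\eta$ is additive, and testing it on $d(\cdot,v)^{\theta_2}$ shows that $\|\eta(y,v)\|=d(y,v)^{\theta_2}$. The bound on $\square k$ gives $Tx\in Z\subset Y^*$. Moreover,

$$\langle Tx-Tu,\eta(y,v)\rangle=\tfrac12\square k(x,u;y,v).$$

Hence $\|Tx-Tu\|\le Cd(x,u)^{\theta_1}$. The choice $(y,v)=(x,u)$ gives the representation of $k$. □

## 3. Main results

We begin with arbitrary domains.

**Theorem 3.1.** *For a metric space $M$ and $C<\infty$, the following are equivalent.*

(i) *For some Banach space $Y$, there is a monotone pair on $M$ of condition number at most $C$.*

(ii) *$\kappa(M)\le C$.*

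(iii) *$M$ is isometric to a subset $M'$ of a Banach space $Y$ on which there is a $C$-Lipschitz mapping $T:M'\to Y^*$ with $\langle Tx-Ty,x-y\rangle\ge\|x-y\|^2$.*

*Proof.* Given (i), Lemma 2.9(i) shows that $k(x,y)=\xi^{-1}\langle Tx-Ty,\eta(x,y)\rangle$ satisfies (2.5) with $\omega=2ab$. Lemma 2.8 gives (ii).

Given (ii), apply Lemma 2.9(ii), with $\theta_1=\theta_2=1$, to the kernel from Lemma 2.8. The map $x\mapsto\eta(x,x_0)$ is an isometry into $Y$, which proves (iii). Finally, (iii) is a special case of (i). □

By the last assertion of Lemma 2.8, $\kappa(M)=1$ holds exactly when $k=d^2$ satisfies (2.5), that is, when (1.3) holds. Thus the geodesic spaces with $\kappa=1$ are the CAT(0) spaces [3].

We now compute the constants for convex sets.

**Theorem 3.2.** *Let $K$ be a convex subset of a real Banach space, with at least two points, and let $E$ be the closed linear span of $K-K$. For $1<p\le2$,*

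$$e_p(K)=e_p(E)=\tau_p(E),\qquad \kappa(K)=\kappa(E)=\tau_2(E). \tag{3.1}$$

*In particular:*

(i) *a real Banach space is $p$-smoothable if and only if it has exchange type $p$;*

(ii) *$K$ carries a monotone pair, for some $Y$, if and only if $E$ is $2$-smoothable.*

*Proof.* We first pass from $K$ to $E$. Let $E_0$ be the linear span of $K-K$, and let $w_1,\dots,w_N\in E_0$. Since $K-K$ is convex and symmetric, we can write $w_i=t_i(y_i-z_i)$ with $t_i\ge0$ and $y_i,z_i\in K$. Put $z=N^{-1}\sum_i z_i$. Then

$$z+tw_i\in K\quad(1\le i\le N)\qquad\text{whenever } t>0,\ \ t\max_it_i\le1/N. \tag{3.2}$$

Inequalities (1.4) and (1.5) are invariant under translations and dilations, and both sides are continuous in the points. Also, $K$ lies in a translate of $E$. Hence $e_p(K)=e_p(E)$ and $\kappa(K)=\kappa(E)$.

Suppose that $C=e_p(E)<\infty$. Lemmas 2.8 and 2.6 provide a function $G$ with

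$$G(0)=0,\qquad G(s)\ge\|s\|^p,\qquad\Delta_h^2G(s)\le2C\|h\|^p.$$

By (2.1), $\tau_p(E)\le C$.

Conversely, suppose that $\tau=\tau_p(E)<\infty$. Take $U$ from Lemma 2.4, and put $k(x,y)=U(y-x)$. For a quadruple $(x,u;y,v)$, write

$$h=u-x,\qquad h'=v-y,\qquad s=\tfrac12(y+v-x-u).$$

The vectors $v-x$ and $y-u$ are $s\pm(h+h')/2$. The vectors $y-x$ and $v-u$ also have midpoint $s$, so convexity gives $U(y-x)+U(v-u)\ge2U(s)$. Therefore

$$\square k\le\Delta^2_{(h+h')/2}U(s)\le2\tau\Big\|\frac{h+h'}2\Big\|^p\le\tau(a^p+b^p). \tag{3.3}$$

Lemma 2.8 now gives $e_p(E)\le\tau$.

For $p=2$, Lemma 2.7 improves (3.3) to $|\square k|\le2\tau ab$. Thus $\kappa(E)\le\tau_2(E)=e_2(E)\le\kappa(E)$. Assertions (i) and (ii) follow from Lemma 2.4 and Theorem 3.1. □

*Remark 3.3.* For $2\le q<\infty$ we obtain the exact value

$$\kappa(L_q[0,1])=q-1.$$

The upper bound follows from (2.1) and the inequality (see [18])

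$$\|s+h\|_q^2+\|s-h\|_q^2\le2\|s\|_q^2+2(q-1)\|h\|_q^2. \tag{3.4}$$

For the lower bound, let $r_j$ be the Rademacher functions on $[0,1]$. Put $W_1=\varepsilon_1\mathbf 1$ and $W_j=W_{j-1}(1+t\varepsilon_jr_j)$. With $\gamma=\|1+tr_1\|_q^2$, we have

$$\|W_n\|_q^2=\gamma^{n-1},\qquad\sum_j\|v_j\|_q^2=1+t^2\frac{\gamma^{n-1}-1}{\gamma-1}.$$

Letting $n\to\infty$ gives $\tau_2\ge(\gamma-1)/t^2$, which tends to $q-1$ as $t\to0$.

The other power types correspond to Hölder continuous data. On the whole space, a positive lower bound at one scale is enough.

**Theorem 3.4.** *Let $\theta_1,\theta_2\in(0,1]$, and suppose that $p=\theta_1+\theta_2>1$. For a real Banach space $E$, the following are equivalent.*

(i) *$E$ is $p$-smoothable.*

(ii) *For some $Y$, there are $T:E\to Y^*$ and an additive $\eta:E\times E\to Y$ satisfying (2.8) and*

$$\langle Tx-Ty,\eta(x,y)\rangle\ge\|x-y\|^p,\quad\forall x,y\in E.$$

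(iii) *For some $Y$, there are $T:E\to Y^*$ and an additive $\eta:E\times E\to Y$ satisfying (2.8), such that $\langle Tx-Ty,\eta(x,y)\rangle$ is always nonnegative and is at least $1$ when $\|x-y\|\ge1$.*

*If instead $\theta_1+\theta_2\le1$, then (ii) holds for every $E$.*

*Proof.* Assume (i), and take $U,k,h,h'$ as in the preceding proof. By symmetry of $k$, it suffices to estimate $\square k$ when $a\ge b>0$. Put $w=y-u$ and $t=a/b\ge1$. Monotonicity of the difference quotients of $U$ gives

$$\begin{aligned}\square k&=[U(w+h+h')-U(w+h)]-[U(w+h')-U(w)]\\&\le t^{-1}\big[U(w+h+th')-U(w+h)-U(w)+U(w-th')\big]\\&\le t^{-1}\Delta^2_{h/2+th'}U(w+h/2)\le2\tau(3/2)^pa^{p-1}b.\end{aligned}$$

Thus, for all quadruples,

$$|\square k|\le5\tau\max(a,b)^{p-1}\min(a,b)\le5\tau a^{\theta_1}b^{\theta_2}.$$

Lemma 2.9(ii) gives (ii), which clearly implies (iii).

Assume (iii). Since $a^{\theta_1}b^{\theta_2}+a^{\theta_2}b^{\theta_1}\le a^p+b^p$, Lemmas 2.9(i) and 2.6 give (i).

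Finally, if $p\le1$, then $k(x,y)=\|x-y\|^p$ is a metric. Hence $|\square k|\le2\min(a,b)^p\le2a^{\theta_1}b^{\theta_2}$, and Lemma 2.9(ii) applies. □

We return to the setting of [1]. There a standard differentiation argument is available, and the answer changes.

**Theorem 3.5.** *Let $K$ and $E$ be as in Theorem 3.2, and let $C<\infty$. The following are equivalent.*

(i) *$K$ carries a monotone pair of condition number at most $C$ with $Y$ reflexive.*

(ii) *$K$ carries a monotone pair of condition number at most $C$ with $Y=E$.*

(iii) *$E$ has an inner product such that $\|h\|^2\le(h\mid h)\le C\|h\|^2$ for all $h\in E$.*

*Proof.* Given (iii), choose $x_0\in K$, and put $\eta(x,y)=x-y$ and $Tx=(x-x_0\mid\cdot\,)$. This proves (ii). Given (ii), Theorem 3.2 shows that $E$ is $2$-smoothable and hence reflexive, which proves (i).

Assume (i), and let $F$ be a finite-dimensional subspace of $E_0$. Apply (3.2) to a basis of $F$ and its negatives. It follows that $K$ contains $z+\Omega$, where $\Omega$ is an open neighborhood of $0$ in $F$.

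The Lipschitz map $g(w)=\eta(z+w,z)$ is differentiable almost everywhere on $\Omega$, because reflexive spaces have the Radon–Nikodým property [19, Chapters 5 and 6]. Let $Y_0$ be the closed span of $g(\Omega)$, which is separable. By Rademacher's theorem, we can choose $w_0\in\Omega$ at which $g$ is differentiable and at which $w\mapsto\langle T(z+w),y\rangle$ is differentiable for all $y$ in a countable dense subset of $Y_0$.

Since $T$ is Lipschitz, the last property extends to all $y\in Y_0$. The derivatives define a bilinear form $A$ on $F\times Y_0$. Apply (1.2) to $z+w_0+th$ and $z+w_0$, divide by $t^2$, and let $t\to0$. We obtain

$$\xi\|h\|^2\le A(h,g'(w_0)h)\le\beta\lambda\|h\|^2,\quad\forall h\in F.$$

Symmetrizing and dividing by $\xi$ gives the required inner product on $F$. Take a pointwise limit along an ultrafilter refining the inclusion order on the subspaces $F$, and extend it from $E_0$ to $E$ by continuity. □

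*Remark 3.6.* Under the hypotheses of [1, Theorem 3.4], the closed span of $K-K$ therefore has Banach–Mazur distance at most $\sqrt{\beta\lambda/\xi}$ from a Hilbert space. If $K$ has nonempty interior, this applies to $X$ itself, even when reflexivity is not assumed. On convex domains, hypotheses (1.1)–(1.2) can leave the Hilbertian class only through a nonreflexive space $Y$. They then reach exactly the $2$-smoothable spaces.

Besides CAT(0) spaces, two large classes of nonlinear spaces satisfy (1.4). The first construction below is a Lasry–Lions regularization [20]. The second works one scale at a time, as Ding, Lee, and Peres [21] do for Markov type.

**Theorem 3.7.** (i) *Let $H$ be a Hilbert space, and let $Q:H\to M$ be a surjection such that*

$$d(Qs,x)=\inf\{\|s-s'\|:Qs'=x\},\quad\forall s\in H,\ x\in M. \tag{3.5}$$

*Then $\kappa(M)\le4$. In particular, this holds for every flat torus and for the quadratic Wasserstein space over $\mathbb R^n$, for every $n$.*

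(ii) *Suppose that every ball of $M$ can be covered by $\Lambda\ge2$ balls of half its radius. Then $\kappa(M)\le A\log\Lambda$, where $A$ is an absolute constant. The order $\log\Lambda$ is best possible.*

*Proof.* (i) Define

$$k(x,y)=\sup_{x',y'\in M}\big\{d(x',y')^2-4d(x,x')^2-4d(y,y')^2\big\}.$$

The triangle inequality gives $d^2\le k\le2d^2$. For $w=(s,t)\in H\oplus_2H$, put

$$\Phi(w)=d(Qs,Qt)^2,\qquad\tilde k(w)=k(Qs,Qt),\qquad\Sigma=\{(s,t):Qs=Qt\}.$$

We claim that $\Phi=2\operatorname{dist}(\cdot,\Sigma)^2$. The inequality $\le$ holds because $Q$ is $1$-Lipschitz. For the reverse inequality, choose a lift of $Qt$ almost at distance $d(Qs,Qt)$ from $s$. Let $s'$ be the midpoint of $s$ and this lift, and use (3.5) to choose a lift $t'$ of $Qs'$ almost nearest to $t$. Up to arbitrarily small errors, both $\|s-s'\|$ and $\|t-t'\|$ are at most $d(Qs,Qt)/2$. This proves the claim.

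It follows that $\Phi-2\|\cdot\|^2$ is concave. By (3.5),

$$\tilde k(w)=\sup_{w'}\{\Phi(w')-4\|w-w'\|^2\},$$

so $\tilde k+4\|\cdot\|^2$ is convex. On the other hand,

$$\tilde k(w)-4\|w\|^2=\sup_{w'}\big\{\Phi(w')-2\|w'\|^2-2\|w'-2w\|^2\big\}$$

is concave, being a partial supremum of a jointly concave function. Thus $|\Delta_\zeta^2\tilde k|\le8\|\zeta\|^2$.

For a quadruple in $H$ with increments $h,h'$, the expression $\square\tilde k$ is the difference of the second differences in the directions $(h,-h')/2$ and $(h,h')/2$, taken at the center of the rectangle. Hence $|\square\tilde k|\le4(\|h\|^2+\|h'\|^2)$, and Lemma 2.7 gives $|\square\tilde k|\le8\|h\|\|h'\|$. Choosing almost optimal lifts of $x,u$ and of $y,v$, we obtain $|\square k|\le8ab$. By Lemma 2.8, $\kappa(M)\le4$.

For a flat torus, use the covering map. For the Wasserstein space, let $Q$ send an element of $L_2([0,1];\mathbb R^n)$ to its law. This map is $1$-Lipschitz and onto. To verify (3.5), approximate $s$ by a simple function and realize an optimal coupling on its level sets, which are atomless.

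(ii) All implied constants below are absolute. For $j\in\mathbb Z$, let $N_j$ be a maximal $2^j$-separated subset of $M$, and put

$$F_j(x)=\big((2-2^{-j}d(x,z))_+\big)_{z\in N_j}.$$

Each $F_j(x)$ has at most $\Lambda^3$ nonzero coordinates. With $q=\log(2\Lambda^3)>2$, the map $F_j$ is therefore $e2^{-j}$-Lipschitz into $\ell_q(N_j)$. If $d(x,y)\ge3\cdot2^j$, a point of $N_j$ within $2^j$ of $x$ shows that $\|F_j(x)-F_j(y)\|_q\ge1$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1,\infty)$. By (3.4) and convexity, the derivative of $\|\cdot\|_q^2$ is $O(q)$-Lipschitz. Consequently $\phi(w)=\chi(\|w\|_q^2)$ is $O(1)$-Lipschitz and has an $O(q)$-Lipschitz derivative. Define

$$k_j(x,y)=4^j\phi\big(F_j(x)-F_j(y)\big),\qquad k=\sum_{j\in\mathbb Z}k_j.$$

We have $k_j(x,y)=4^j$ for $2^j\le d(x,y)/3$, and $k_j(x,y)=0$ for $2^j\ge6d(x,y)$. Thus the series converges, $k$ vanishes on the diagonal, and $k\ge d^2/36$. The two bounds on $\phi$ give

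$$|\square k_j|=O(qab),\qquad|\square k_j|=O\big(2^j\min(a,b)\big). \tag{3.6}$$

Let $D$ be the largest of $d(x,y),d(x,v),d(u,y),d(u,v)$. Only indices with $2^j<6D$ contribute to $\square k$.

If $\max(a,b)\le D/4$, all four distances are at least $D/2$. Then only indices with $D/6<2^j<6D$ contribute, and the first bound in (3.6) gives $|\square k|=O(qab)$.

If $\max(a,b)>D/4$, summing the second bound gives $|\square k|=O(D\min(a,b))=O(ab)$.

Lemma 2.8 now yields $\kappa(M)=O(\log\Lambda)$. The Hamming cube has $2^n$ points and $\kappa\ge n$, which proves sharpness. □

The next consequence concerns Hölder maps, which need not have any points of differentiability.

**Corollary 3.8.** *Let $M$ have exchange type $p$, and let $1/p<\theta\le1$. Suppose that a real Banach space $E$ admits a map $f:E\to M$ with*

$$d(f(x),f(y))\le L\|x-y\|^\theta\quad\forall x,y\in E,\qquad\inf_{\|x-y\|\ge1}d(f(x),f(y))>0.$$

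*Then $E$ is $\theta p$-smoothable. In particular, a nonreflexive space admits no such map with $\theta>1/2$ into a CAT(0) space, or into the quadratic Wasserstein space over $\mathbb R^n$.*

*Proof.* Take $k$ on $M$ from Lemma 2.8, and apply Lemma 2.6, with exponent $\theta p$, to $k(f(x),f(y))$. □

*Remark 3.9.* For $p=2$ the exponents are sharp. By Schoenberg's theorem, $L_{2\theta}$ with the metric $\|x-y\|^\theta$ embeds isometrically into Hilbert space for $1/2\le\theta\le1$ (see [19, Chapter 8]).

Enflo type alone cannot give the threshold $1/2$ for nonreflexive spaces. Indeed, for each $r<2$ there are nonreflexive spaces of type $r$ and cotype $2$ [22], and these have Enflo type $r$ by [7]. Nor does the CAT(0) assertion follow from Markov type, since CAT(0) spaces can contain expanders of logarithmic girth with bounded distortion [23].

We finish by showing that the characterization is effective: a net of polynomial mesh already determines the smoothness constant up to an absolute factor.

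**Theorem 3.10.** *There is an absolute constant $c>0$ with the following property. Let $\dim E=n$, and let $\mathcal N\subset B$ be a finite set such that every point of $B$ is within $cn^{-10}$ of $\mathcal N$. Then, for $1<p\le2$,*

$$e_p(\mathcal N)\le\tau_p(E)\le11000\,e_p(\mathcal N).$$

*Consequently, if $\mathcal N$ embeds with distortion $D$ into a metric space $M$, then $\tau_p(E)\le11000\,D^pe_p(M)$.*

*Proof.* The first inequality follows from Theorem 3.2. Put $C=e_p(\mathcal N)$. Hilbert spaces have $\tau_p=1$, so John's theorem gives $1\le C\le n^{p/2}$. Set

$$r=\frac1{1000\sqrt n},\qquad\ell=\frac1{80}\Big(\frac rn\Big)^3,\qquad\delta=\frac\ell4,\qquad\rho=\frac{160n}\ell.$$

Then $\delta/\rho=cn^{-10}$ for an absolute constant $c$. After a dilation, every point of $\rho B$ is within $\delta$ of $\mathcal N$. Choose a Borel nearest-point map $P:\rho B\to\mathcal N$, and take $k$ on $\mathcal N$ from Lemma 2.8.

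We use one volume estimate. The uniform probability density on $tB$ differs from its translate by $h$ by at most

$$2n\|h\|/t \tag{3.7}$$

in the $L_1$ norm. Indeed, for $\|h\|<t$ both supports contain $(t-\|h\|)B$.

For $s\in3B$, let $G(s)$ be the average of $k(Pz,P(z+s))$ over $z\in(\rho/2)B$. The integrand lies in $[0,10C]$, and

$$(\|s\|-2\delta)_+^p\le G(s)\le C(\|s\|+2\delta)^p. \tag{3.8}$$

Suppose that $s\pm h\in3B$ and $\ell/2\le\|h\|\le1$. Average the bound on $\square k$ at the images under $P$ of the four points in (2.4). Two of the four averages are taken over a translated ball. By (3.7),

$$\Delta_h^2G(s)\le2C(\|h\|+2\delta)^p+\frac{80Cn\|h\|}\rho\le8C\|h\|^p+\frac{C\ell\|h\|}2\le9C\|h\|^p. \tag{3.9}$$

To handle shorter steps, extend $G$ by zero outside $3B$, and put $V=G*\nu*\nu*\nu$, where $\nu$ is the uniform probability measure on $rB$. Estimate (3.9) holds for $V$ when $s\in B$ and $\ell/2\le\|h\|\le1$. Placing one difference on each factor $\nu$ and using (3.7), we also obtain, for all $s,h$,

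$$|\Delta_h^2V(s+h)-\Delta_h^2V(s)|\le10C\Big(\frac{2n\|h\|}r\Big)^3=\frac{C\|h\|^3}\ell. \tag{3.10}$$

Let $s\in B$ and $0<\|h\|<\ell/2$. Choose an integer $m$ with $\ell/2\le\|mh\|\le\ell$. In the identity

$$\Delta_{mh}^2V(s)=\sum_{|j|<m}(m-|j|)\,\Delta_h^2V(s+jh),$$

the weights sum to $m^2$. Hence (3.9) and (3.10) give

$$m^2\Delta_h^2V(s)\le9C\|mh\|^p+\frac{C\|mh\|^3}\ell\le10C\|mh\|^p.$$

Since $p\le2$, it follows that $\Delta_h^2V(s)\le10C\|h\|^p$ for all $s,h\in B$.

Finally, $3r+2\delta\le4r$. By (3.8),

$$V(0)\le C(4r)^p\le(4r\sqrt n)^p\le\frac1{250},$$

and $V(s)\ge(1-4r)^2\ge1/2$ for $1<\|s\|\le2$. Lemma 2.5, with $A=5C$, gives $\tau_p(E)\le11000\,C$. The last assertion follows from Remark 2.2. □

*Remark 3.11.* For Banach space targets, discretization theorems give the stronger conclusion that $E$ embeds linearly, but they use much finer nets. Bourgain's theorem [24] uses mesh $\exp(-n^{O(n)})$. For a fixed uniformly convex target, Hytönen and Naor [25] use mesh $\exp(-n^{O(1)})$. Theorem 3.10 transfers only the smoothness constant, but it does so at polynomial mesh and for arbitrary metric targets.

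## References

[1] N.-J. Huang, H.-Y. Lan, and K. L. Teo, "On the existence and convergence of approximate solutions for equilibrium problems in Banach spaces," *Journal of Inequalities and Applications*, vol. 2007, Article ID 17294, 2007.

[2] Q. H. Ansari and J. C. Yao, "Iterative schemes for solving mixed variational-like inequalities," *Journal of Optimization Theory and Applications*, vol. 108, pp. 527–541, 2001.

[3] I. D. Berg and I. G. Nikolaev, "Quasilinearization and curvature of Aleksandrov spaces," *Geometriae Dedicata*, vol. 133, pp. 195–218, 2008.

[4] C. Schötz, "Convergence rates for the generalized Fréchet mean via the quadruple inequality," *Electronic Journal of Statistics*, vol. 13, pp. 4280–4345, 2019.

[5] A. Naor, "An introduction to the Ribe program," *Japanese Journal of Mathematics*, vol. 7, pp. 167–233, 2012.

[6] J. Bourgain, "The metrical interpretation of superreflexivity in Banach spaces," *Israel Journal of Mathematics*, vol. 56, pp. 222–230, 1986.

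[7] P. Ivanisvili, R. van Handel, and A. Volberg, "Rademacher type and Enflo type coincide," *Annals of Mathematics*, vol. 192, pp. 665–678, 2020.

[8] M. Mendel and A. Naor, "Metric cotype," *Annals of Mathematics*, vol. 168, pp. 247–298, 2008.

[9] J. R. Lee, A. Naor, and Y. Peres, "Trees and Markov convexity," *Geometric and Functional Analysis*, vol. 18, pp. 1609–1659, 2009.

[10] M. Mendel and A. Naor, "Markov convexity and local rigidity of distorted metrics," *Journal of the European Mathematical Society*, vol. 15, pp. 287–337, 2013.

[11] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geometric and Functional Analysis*, vol. 2, pp. 137–172, 1992.

[12] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Mathematical Journal*, vol. 134, pp. 165–197, 2006.

[13] OpenAI, "Nontrivial Markov type forces superreflexivity," preprint, github.com/openai/math, 2026.

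[14] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics*, vol. 20, pp. 326–350, 1975.

[15] I. Aharoni, B. Maurey, and B. S. Mityagin, "Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces," *Israel Journal of Mathematics*, vol. 52, pp. 251–265, 1985.

[16] M. Fabian, J. H. M. Whitfield, and V. Zizler, "Norms with locally Lipschitzian derivatives," *Israel Journal of Mathematics*, vol. 44, pp. 262–276, 1983.

[17] D. L. Burkholder, "Distribution function inequalities for martingales," *Annals of Probability*, vol. 1, pp. 19–42, 1973.

[18] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae*, vol. 115, pp. 463–482, 1994.

[19] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1, American Mathematical Society, Providence, RI, USA, 2000.

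[20] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, vol. 55, pp. 257–266, 1986.

[21] J. Ding, J. R. Lee, and Y. Peres, "Markov type and threshold embeddings," *Geometric and Functional Analysis*, vol. 23, pp. 1207–1229, 2013.

[22] G. Pisier and Q. Xu, "Random series in the real interpolation spaces between the spaces $v_p$," in *Geometrical Aspects of Functional Analysis*, vol. 1267 of *Lecture Notes in Mathematics*, pp. 185–209, Springer, Berlin, Germany, 1987.

[23] T. Kondo, "CAT(0) spaces and expanders," *Mathematische Zeitschrift*, vol. 271, pp. 343–355, 2012.

[24] J. Bourgain, "Remarks on the extension of Lipschitz maps defined on discrete sets and uniform homeomorphisms," in *Geometrical Aspects of Functional Analysis*, vol. 1267 of *Lecture Notes in Mathematics*, pp. 157–167, Springer, Berlin, Germany, 1987.

[25] T. Hytönen and A. Naor, "Heat flow and quantitative differentiation," *Journal of the European Mathematical Society*, vol. 21, pp. 3415–3466, 2019.
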